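\documentclass[times]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[algoruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\words}{\langle X\rangle}
\newcommand{\KX}{K\langle X\rangle}
\newcommand{\NP}{\textup{\textsf{NP}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\degmin}{degmin}
\DeclareMathOperator{\myspan}{span}

\begin{document}

\begin{frontmatter}

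\title{Short proofs of ideal membership without rewriting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hofstadler and Verron studied how to write a noncommutative polynomial in terms of given ideal generators using at most $N$ terms.
They proved that this problem is decidable over computable fields, and $\NP$-complete over $\QQ$ when $N$ is given in unary.
They also gave an algorithm over $\QQ$ that turns a representation below a signature bound into one of least $\ell_1$-norm below that bound.

We give simpler proofs of both theorems, replacing inductions on rewriting sequences by the restriction of a linear identity to a set of monomials.
The degree bound behind the first theorem follows by truncating at a degree found with the pigeonhole principle.
For the second theorem, a single inequality justifies every reduction of the search space that the algorithm makes.
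\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

A polynomial $f$ in a free algebra belongs to the ideal generated by $f_1,\dots,f_r$ exactly when it is a linear combination of products $af_jb$, where $a$ and $b$ are words.
Such a combination is called a cofactor representation.
When the polynomials encode identities between linear operators, a cofactor representation serves as a proof of one identity from the others~\cite{RRHP21}, and its number of terms measures the length of this proof.

Hofstadler and Verron~\cite{HV24} obtained two principal results on finding short representations.
\begin{enumerate}
\item Over a computable field, one can decide whether there is a representation with at most $N$ terms.
Over $\QQ$, with $N$ in unary, this question is $\NP$-complete~\cite[Cor.~3.9, Thm.~3.10]{HV24}.
\item Over $\QQ$, given a representation below a signature bound, their Algorithm~3 computes one whose coefficients have least $\ell_1$-norm among all representations below this bound~\cite[Thm.~4.8]{HV24}.
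\end{enumerate}
In this work, we prove both results in full generality, without using any lemma of~\cite{HV24}.
Our tool is the linear map that deletes all terms outside a chosen set of monomials.

The core of the first result is a degree bound.
The original proof arranges the terms of a minimal representation into a rewriting sequence by induction, bounds the growth of the degree in one step, and then iterates this bound~\cite[Def.~3.5--Cor.~3.8]{HV24}.
We observe instead that each product $af_jb$ occupies a short interval of degrees.
Hence there is a small threshold that cuts through none of the $N$ products, and truncating there gives the bound (Lemma~\ref{lem:degree}).

The algorithm in the second result collects relevant syzygies, prunes them, and solves a linear program.
Originally, the first phase is justified by an induction on rewriting sequences of module elements~\cite[Def.~4.1--Prop.~4.4]{HV24}, and the second by a separate proposition with two further lemmas~\cite[Prop.~4.5--Lem.~4.7]{HV24}.
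We show that the first phase is a special case of the second, and we prove the pruning criterion in one estimate (Lemma~\ref{lem:redundant}).
For completeness, Section~\ref{sec:unimodular} also derives the result of~\cite{HV24} on totally unimodular systems, stating two hypotheses that are implicit there.

The only earlier proofs of these results that we know are those in~\cite{HV24}, which build on the notion of rewriting from~\cite{RRHP21}.
The degree bound, the algorithm and the pruning criterion are all due to Hofstadler and Verron.
Their algorithm in turn draws on the symbolic preprocessing of F4~\cite{Fau99} and on Basis Pursuit~\cite{CDS01}.
Our pruning estimate uses the same elementary properties of norms as theirs, and it resembles the usual argument for the null space property in compressed sensing~\cite[Ch.~4]{FR13}.
For $\NP$-hardness, they quote the hardness of finding sparse solutions of linear systems.
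We carry out the standard reduction from exact cover behind that fact~\cite[Problem~MP5]{GJ79},~\cite{Nat95} directly on polynomials.

\section{Preliminaries}
\label{sec:preliminaries}

We work in the setting of~\cite{HV24} and mostly keep its notation.

\subsection{Free algebra and free bimodule}

Let $K$ be a field, $X$ a finite set, $\words$ the set of words over $X$, and $\KX$ the free algebra.
The \emph{support} $\supp(g)$ of $g \in \KX$ is the set of words with nonzero coefficient in $g$.
For $g \neq 0$, the largest and the smallest length of such a word are $\deg(g)$ and $\degmin(g)$.

Fix $f_1,\dots,f_r \in \KX$.
The free bimodule $\Sigma$ is the $K$-vector space whose basis consists of the \emph{module monomials} $a\varepsilon_jb$, with $a,b \in \words$ and $1 \leq j \leq r$.
Words act on it from both sides by concatenation, and supports in $\Sigma$ refer to this basis.
We write $\alpha \mapsto \overline{\alpha}$ for the linear map $\Sigma \to \KX$ that sends $a\varepsilon_jb$ to $af_jb$.
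The elements of its kernel are the \emph{syzygies}, and the elements of
\[
  R(f) = \{\alpha \in \Sigma \mid \overline{\alpha} = f\}
\]
are the \emph{(cofactor) representations} of $f$.
The degree of $\alpha \neq 0$ is the maximum of $\deg(\overline{\mu})$ over $\mu \in \supp(\alpha)$.
The zero elements of $\KX$ and $\Sigma$ have degree $-1$.

\subsection{Norms and restrictions}

The \emph{weight} $\norm{\alpha}_0$ of $\alpha \in \Sigma$ is its number of terms.
For $K = \QQ$, we let $\norm{\alpha}_1$ be the sum of the absolute values of its coefficients.
Both functions satisfy the triangle inequality, and $\norm{\alpha}_i \leq \norm{\beta}_i$ implies $\norm{c\alpha}_i \leq \norm{c\beta}_i$ for every scalar $c$.

For a set $C$ of module monomials, the \emph{restriction} $\alpha|_C$ is the sum of the terms of $\alpha$ whose monomials lie in $C$.
It depends linearly on $\alpha$.
If $C_1,\dots,C_n$ are pairwise disjoint, then
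\begin{equation}\label{eq:disjoint}
  \norm{\alpha|_{C_1}}_i + \dots + \norm{\alpha|_{C_n}}_i \leq \norm{\alpha}_i
  \qquad (i = 0,1).
\end{equation}

\subsection{Signatures and syzygies}
\label{sec:signatures}

The following notions are needed only in Section~\ref{sec:computing}.
Let $\preceq$ be a computable well-ordering of the module monomials that is preserved under multiplication by words.
As in~\cite{HV24}, it is required to be \emph{fair}: each module monomial has finitely many predecessors.
The \emph{signature} of a nonzero element of $\Sigma$ is the largest monomial in its support.
For a module monomial $\sigma$, let $\Sigma_\sigma$ be the span of all $\mu \prec \sigma$, and let $Z_\sigma$ be the space of syzygies in $\Sigma_\sigma$.

A set $H$ of syzygies is a \emph{Gr\"obner basis up to signature $\sigma$} if each nonzero $\gamma \in Z_\sigma$ is a linear combination of products $a\eta b$, with $\eta \in H$ and $a,b \in \words$, whose signatures do not exceed that of $\gamma$.
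We only use the immediate consequence that
\begin{equation}\label{eq:S}
  S = \{a\eta b \mid a,b \in \words,\ 0 \neq \eta \in H\} \cap \Sigma_\sigma
  \quad\text{spans } Z_\sigma .
\end{equation}
If $H$ is finite, then so is $S$, because fairness leaves finitely many pairs $(a,b)$ for each $\eta$.

\begin{remark}\label{rem:basis}
In practice, a finite $H$ is obtained from the signature-based algorithms of~\cite{HV22}, but its computability is elementary.
We always have $\mu \preceq a\mu b$, since otherwise the sequence $a^n\mu b^n$ would decrease forever.
So the monomials below $\sigma$ can be listed by starting from the $\varepsilon_j$ and attaching letters while the result stays below $\sigma$.
Gaussian elimination then gives a basis of $Z_\sigma$ with pairwise distinct signatures, and this is a Gr\"obner basis up to signature $\sigma$.
\end{remark}

\section{Decidability and complexity}
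\label{sec:complexity}

In this section, $K$ is computable, that is, its arithmetic and its equality test are effective.
Polynomials are given as lists of terms, with words spelled out and rational coefficients written in binary.

\begin{problem}[Sparse cofactor representation]\label{prob:sparse}\mbox{}\\
\textsc{Input}: $f,f_1,\dots,f_r \in \KX$ and $N \in \NN$\\
\textsc{Output}: a representation of $f$ of weight at most $N$, or \textsf{False} if there is none.
\end{problem}

Zero generators can be discarded, so we assume here that all $f_j$ are nonzero.
We set
\[
  \delta = \max_j \bigl(\deg(f_j) - \degmin(f_j)\bigr),
  \qquad
  D = \deg(f) + N\delta .
\]

\begin{lemma}\label{lem:degree}
If $\alpha \in R(f)$ has weight at most $N$, then a subset of its terms forms a representation of $f$ of degree at most $D$.
\end{lemma}

\begin{proof}
The identity $f = \overline{\alpha}$ reads $f = \sum_{k=1}^d c_kg_k$, where $d \leq N$ and each $g_k$ has the form $af_jb$.
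Say that an integer $t$ \emph{cuts} $g_k$ if $\degmin(g_k) \leq t < \deg(g_k)$.
Each $g_k$ is cut by at most $\delta$ integers.
Hence one of the $N\delta+1$ integers $t$ with $\deg(f) \leq t \leq D$ cuts no $g_k$.

Delete all words longer than $t$ from both sides of the identity.
This leaves $f$ unchanged, and each $g_k$ either survives entirely or disappears entirely.
Thus
\[
  f = \sum_{k \,:\, \deg(g_k) \leq t} c_kg_k . \qedhere
\]
\end{proof}

The discarded terms add up to a syzygy.
So if no nonempty sub-sum of $\alpha$ is a syzygy, then $\deg(\alpha) \leq D$, which is the form of the bound in~\cite[Cor.~3.8]{HV24}.

For the complexity statement, we use two classical facts.
First, the solvability of a linear system over $\QQ$ can be tested in polynomial time~\cite[Sec.~3.3]{Sch98}.
Second, \emph{exact cover by $3$-sets} is $\NP$-complete~\cite[Problem~SP2]{GJ79}: given the set $\{1,\dots,3q\}$ and three-element subsets $T_1,\dots,T_r$, decide whether $q$ of them partition it.

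\begin{theorem}\label{thm:NP}
Over a computable field, there is an algorithm that solves Problem~\ref{prob:sparse}.
Over $\QQ$, with $N$ in unary, deciding whether $f$ has a representation of weight at most $N$ is $\NP$-complete.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:degree}, such a representation exists if and only if
\[
  f \in \myspan_K(\overline{\mu}_1,\dots,\overline{\mu}_d)
\]
for some list of $d \leq N$ module monomials of degree at most $D$.
There are finitely many such lists, and each is tested by solving a linear system, which also supplies the coefficients.
This proves the first claim.

Over $\QQ$ with $N$ in unary, $D$ is polynomial in the input size, and so is the size of a list.
The associated system has at most $N$ unknowns and at most $\lvert\supp(f)\rvert + N\max_j \lvert\supp(f_j)\rvert$ equations, and its nonzero entries are coefficients from the input.
The list is therefore a certificate that can be checked in polynomial time, and the problem lies in $\NP$.

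For hardness, take an instance of exact cover by $3$-sets.
Using the distinct words $m_k = x_1^kx_2^{3q-k}$ of length $3q$, construct in polynomial time
\[
  f = \sum_{k=1}^{3q} m_k, \qquad f_j = \sum_{k \in T_j} m_k, \qquad N = q .
\]
A partition writes $f$ as a sum of $q$ generators.
Conversely, let $\alpha \in R(f)$ have weight at most $q$.
Each $m_k$ occurs in $af_jb$ for some $a\varepsilon_jb \in \supp(\alpha)$.
Comparing lengths gives $a = b = 1$, and so $k \in T_j$.
Thus at most $q$ of the triples cover all $3q$ points, and they must form a partition.
\end{proof}

\begin{remark}
The reduction uses only two indeterminates, and only homogeneous polynomials with coefficients $0$ and $1$.
\end{remark}

\section{Computing sparse representations}
\label{sec:computing}

From now on, $K = \QQ$.
Fix a module monomial $\sigma$ and put $R(f,\sigma) = R(f) \cap \Sigma_\sigma$.
For $i = 0,1$, let $R_i(f,\sigma)$ be the set of elements that minimize $\norm{\cdot}_i$ in $R(f,\sigma)$.
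We are given some $\alpha \in R(f,\sigma)$ and look for an element of $R_1(f,\sigma)$.
We may assume $f \neq 0$, since otherwise the answer is $0$.

For a finite set $V \subseteq Z_\sigma$, let
\[
  B(V) = \supp(\alpha) \cup \bigcup_{\beta \in V} \supp(\beta).
\]
We call $V$ \emph{$i$-sufficient} if, for every $\rho \in R(f,\sigma)$, there is $\rho' \in \alpha + \myspan_\QQ(V)$ with $\norm{\rho'}_i \leq \norm{\rho}_i$.
The set $S$ from~\eqref{eq:S} is $i$-sufficient for both values of $i$, because
\[
  R(f,\sigma) = \alpha + Z_\sigma = \alpha + \myspan_\QQ(S).
\]
The algorithm passes to a smaller sufficient set $V$ and then optimizes over the representations supported in $B(V)$.

\subsection{Detecting redundant syzygies}

The following condition is the pruning criterion of~\cite[Prop.~4.5]{HV24}, where the two restrictions are denoted by $\beta_V$ and $\beta_U$.

\begin{definition}\label{def:redundant}
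Let $V \subseteq Z_\sigma$ be finite and $i \in \{0,1\}$.
For $\beta \in V$, let $P_\beta = \supp(\beta) \setminus B(V \setminus \{\beta\})$ be the set of monomials that occur only in $\beta$.
A subset $W \subseteq V$ is \emph{$i$-redundant in $V$} if
\begin{equation}\label{eq:redundant}
  \norm{\beta|_{B(V \setminus W)}}_i \leq \norm{\beta|_{P_\beta}}_i
  \qquad\text{for all } \beta \in W .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:redundant}
If $V$ is $i$-sufficient and $W$ is $i$-redundant in $V$, then $V \setminus W$ is $i$-sufficient.
\end{lemma}

\begin{proof}
Given $\rho = \alpha + \sum_{\beta \in V} c_\beta\beta$, let $\rho' = \alpha + \sum_{\beta \in V \setminus W} c_\beta\beta$.
It suffices to show $\norm{\rho'}_i \leq \norm{\rho}_i$.
The set $C = B(V \setminus W)$ and the sets $P_\beta$ with $\beta \in W$ are pairwise disjoint, and restricting $\rho$ to them gives
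\[
  \rho|_C = \rho' + \sum_{\beta \in W} c_\beta\,\beta|_C,
  \qquad
  \rho|_{P_\beta} = c_\beta\,\beta|_{P_\beta}.
\]
By the triangle inequality,~\eqref{eq:redundant} and~\eqref{eq:disjoint}, in this order,
\[
  \norm{\rho'}_i
  \leq \norm{\rho|_C}_i + \sum_{\beta \in W} \norm{c_\beta\,\beta|_C}_i
  \leq \norm{\rho|_C}_i + \sum_{\beta \in W} \norm{\rho|_{P_\beta}}_i
  \leq \norm{\rho}_i . \qedhere
\]
\end{proof}

\subsection{Translation into a linear program}
\label{sec:LP}

Write $B(V) = \{\mu_1,\dots,\mu_d\}$.
Let $A$ be the matrix whose columns are the coefficient vectors of $\overline{\mu}_1,\dots,\overline{\mu}_d$, and let $\mathbf{b}$ be the coefficient vector of $f$.
Identifying $\mathbf{y} \in \QQ^d$ with $\sum_k \mathbf{y}_k\mu_k$, the solutions of $A\mathbf{y} = \mathbf{b}$ are the elements of $R(f,\sigma)$ supported in $B(V)$.
As in Basis Pursuit~\cite{CDS01}, consider
\begin{equation}\label{eq:LP}
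  \min \sum_{k=1}^d (\mathbf{p}_k + \mathbf{q}_k)
  \quad\text{subject to}\quad
  A(\mathbf{p} - \mathbf{q}) = \mathbf{b}, \quad \mathbf{p},\mathbf{q} \geq 0 .
\end{equation}
This program is feasible because of $\alpha$, and its objective is nonnegative, so the simplex method finds a rational optimum~\cite[Ch.~11]{Sch98}.
The objective is at least $\norm{\mathbf{p} - \mathbf{q}}_1$, with equality when $\mathbf{p}$ and $\mathbf{q}$ are the positive and negative parts of their difference.
Hence, at any optimum, $\mathbf{p} - \mathbf{q}$ is a solution of $A\mathbf{y} = \mathbf{b}$ of least $\ell_1$-norm.

\subsection{Putting everything together}

Algorithm~\ref{algo:main} is~\cite[Algo.~3]{HV24} in our notation.
Its loop is implemented in~\cite[Algo.~2]{HV24} with a list of unprocessed monomials, so that $S$ is never written down.
The two kinds of steps in line~\ref{line:prune} cover the two pruning techniques of~\cite[Sec.~4.2]{HV24}, with the criterion applied to the norm being minimized.
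Any strategy for choosing these steps is allowed.

\begin{algorithm}[ht]
  \KwIn{$f,f_1,\dots,f_r \in \QQ\words$, a module monomial $\sigma$, and $\alpha \in R(f,\sigma)$}
  \KwOut{an element of $R_1(f,\sigma)$}
  $H \leftarrow$ a finite Gr\"obner basis up to signature $\sigma$, defining $S$ as in~\eqref{eq:S}\;
  $V \leftarrow \emptyset$\;
  \While{\textup{some $\beta \in S \setminus V$ has a monomial in $B(V)$}}{
    $V \leftarrow V \cup \{\beta\}$\;
  }
  prune $V$ in finitely many steps, each of which removes a $1$-redundant subset or replaces $V$ by a finite set with the same span\label{line:prune}\;
  $(\mathbf{p},\mathbf{q}) \leftarrow$ an optimum of~\eqref{eq:LP} for $B(V) = \{\mu_1,\dots,\mu_d\}$\;
  \Return $\sum_{k=1}^d (\mathbf{p}_k - \mathbf{q}_k)\mu_k$\;
  \caption{Representation of least $\ell_1$-norm (Hofstadler--Verron)}
  \label{algo:main}
\end{algorithm}

\begin{theorem}\label{thm:algorithm}
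Algorithm~\ref{algo:main} terminates and returns an element of $R_1(f,\sigma)$.
\end{theorem}

\begin{proof}
The algorithm terminates because $H$ is computable (Remark~\ref{rem:basis}) and $S$ is finite.

When the loop ends, $\beta|_{B(V)} = 0$ for every $\beta \in S \setminus V$.
So $S \setminus V$ is $i$-redundant in $S$ for $i = 0,1$, the left-hand side of~\eqref{eq:redundant} being zero.
By Lemma~\ref{lem:redundant}, the set $V$ is then $i$-sufficient.
It remains $1$-sufficient during pruning, by the same lemma and because sufficiency depends only on the span.

Hence, for each $\rho \in R(f,\sigma)$, there is a representation $\rho'$ of $f$ supported in the final set $B(V)$ with $\norm{\rho'}_1 \leq \norm{\rho}_1$.
By Section~\ref{sec:LP}, the output lies in $R(f,\sigma)$ and has $\ell_1$-norm at most $\norm{\rho'}_1$.
\end{proof}

\begin{remark}
The loop even retains \emph{all} optimal representations, as asserted in~\cite[Prop.~4.4]{HV24}.
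Indeed, when $S \setminus V$ is removed from $S$, the proof of Lemma~\ref{lem:redundant} gives $\rho' = \rho|_{B(V)}$.
Deleting a term strictly decreases $\norm{\cdot}_i$, so every $\rho \in R_i(f,\sigma)$ satisfies $\rho = \rho' \in \alpha + \myspan_\QQ(V)$.
\end{remark}

\subsection{Special case: totally unimodular matrices}
\label{sec:unimodular}

A matrix is \emph{totally unimodular} if all its minors lie in $\{-1,0,1\}$.
A \emph{pure difference binomial} is a polynomial $u - v$ with $u,v \in \words \cup \{0\}$.
A solution $(\mathbf{p},\mathbf{q})$ of~\eqref{eq:LP} is \emph{basic} if its nonzero entries correspond to linearly independent columns of $(A \mid -A)$.
The simplex method returns a basic optimum.

The next statement corresponds to~\cite[Thm.~4.12, Cor.~4.14]{HV24}.
We keep the argument by Cramer's rule given there, merging its two cases.

\begin{theorem}\label{thm:unimodular}
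Suppose that Algorithm~\ref{algo:main} uses a basic optimum of~\eqref{eq:LP}.
Then its output lies in $R_0(f,\sigma)$ in each of the following cases:
\begin{enumerate}[(a)]
\item $(A \mid \mathbf{b})$ is totally unimodular, and every subset removed in line~\ref{line:prune} is also $0$-redundant;
\item $f,f_1,\dots,f_r$ are pure difference binomials.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\mathbf{y}$ be the output and $\mathbf{z}$ a sparsest solution of $A\mathbf{z} = \mathbf{b}$.
Each of them uses linearly independent columns of $A$: for $\mathbf{y}$ because the optimum is basic, and for $\mathbf{z}$ because a dependency could be used to cancel an entry.
Choose rows on which these columns form an invertible matrix.
Cramer's rule then shows that all nonzero entries of the solution are $\pm 1$.
Therefore
\[
  \norm{\mathbf{y}}_0 = \norm{\mathbf{y}}_1 \leq \norm{\mathbf{z}}_1 = \norm{\mathbf{z}}_0 .
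\]
As in the proof of Theorem~\ref{thm:algorithm}, the final set $V$ is $0$-sufficient.
Thus $\mathbf{z}$, and with it $\mathbf{y}$, lies in $R_0(f,\sigma)$.

(b) Consider instead the system built from all module monomials below $\sigma$, whose solution set is $R(f,\sigma)$.
The output still uses independent columns, and it has least $\ell_1$-norm by Theorem~\ref{thm:algorithm}.
So the displayed inequality holds for $\mathbf{z} \in R_0(f,\sigma)$, provided that the augmented matrix of this system is totally unimodular.
Each of its columns has at most one entry $1$, at most one entry $-1$, and zeros elsewhere.
If a square submatrix has a column with at most one nonzero entry, we expand along this column and use induction on the size.
Otherwise its rows add up to zero and its determinant vanishes.
\end{proof}

The conditions on the optimum and on the pruning do not appear in the statement of~\cite[Thm.~4.12]{HV24}, but its proof uses them.
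Optima are taken to be basic in the proof of~\cite[Lem.~4.13]{HV24}, and~\cite[Sec.~4.3]{HV24} assumes that the search space meets both $R_0(f,\sigma)$ and $R_1(f,\sigma)$.
Neither condition can simply be dropped.

\begin{example}
Take an ordering that compares degrees first, and let $\sigma$ be the least module monomial of degree $2$.
In both instances below, $\Sigma_\sigma$ is then spanned by the $\varepsilon_j$.

First, let $f = f_1 = -f_2 = x_1 - x_2$ and $\alpha = (\varepsilon_1 - \varepsilon_2)/2$.
Then $\alpha$ itself gives a non-basic optimum of~\eqref{eq:LP}.
It has weight $2$, whereas $\varepsilon_1 \in R(f,\sigma)$ has weight $1$.

Second, let $f = x_1 + x_2$, $(f_1,f_2,f_3) = (x_1,x_2,f/2)$, $\alpha = \varepsilon_1 + \varepsilon_2$ and $H = \{\varepsilon_1 + \varepsilon_2 - 2\varepsilon_3\}$.
The loop yields $V = H$, and this set is $1$-redundant but not $0$-redundant in itself.
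After its removal, $(A \mid \mathbf{b})$ is totally unimodular and the output is $\alpha$, although $2\varepsilon_3 \in R(f,\sigma)$ is sparser.
\end{example}

\end{document}
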